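\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\Normal}{\mathcal N}

\title{On the Critical Integration Time of Gaussian Hamiltonian Monte Carlo with Independent Random Potential and Kinetic Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
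We consider exact Hamiltonian Monte Carlo in $\Real^d$ with a Gaussian target and a Gaussian auxiliary distribution drawn independently at every step. If their covariances do not commute, the chain can escape to infinity for arbitrarily short integration times. Suppose that all frequencies are at most $1$ and that those of the averaged Hamiltonian are at least $\kappa^{-1/2}$. We prove that the time $t_*$ up to which all such chains converge satisfies $t_*^2\sim\min\{48/\sqrt\kappa,\,4/\min(d,\kappa)\}$ as $\kappa\to\infty$, uniformly in $d\ge3$. For $d=2$ the constant $48$ is replaced by $192$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A step of Hamiltonian Monte Carlo (HMC) draws a momentum and then follows a Hamiltonian motion for a time $t$. Both parts of the Hamiltonian are randomized in practice. The potential energy, which encodes the \emph{target}, becomes random when data are subsampled~\cite{CFG,Bet}. The kinetic energy, which encodes the \emph{auxiliary} distribution, becomes random when the mass matrix is resampled. Liu and Zhang~\cite{LZ} show that a random mass preserves a fixed target, and they also combine it with stochastic gradients and a thermostat. Lu and Nowicki~\cite{LN} study Gaussian HMC (GHMC) with random targets and obtain convergence in distribution without any Metropolis step. They assume that the target and auxiliary covariances commute, and, to simplify the presentation, that the kinetic energy is fixed.

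We determine how far their convergence theorem extends without these two assumptions. Either one can be dropped at no cost (Proposition~\ref{prop:easy}). Once both are dropped, no integration time is safe: two targets and two auxiliaries in the plane, drawn independently, can send the chain to infinity exponentially fast (Corollary~\ref{cor:plane}). Our main result, Theorem~\ref{thm:main}, locates the threshold. Suppose that the two energies are independent, the frequencies of each drawn Hamiltonian are at most $1$, and those of the averaged Hamiltonian are at least $\kappa^{-1/2}$. Then the time $t_*$ up to which convergence is guaranteed satisfies
\begin{equation}\label{eqn:Theta}
t_*^2\sim\Theta(d,\kappa):=\min\Big\{\frac{b_d}{\sqrt\kappa},\ \frac{4}{\min(d,\kappa)}\Big\},
\qquad b_2=192,\quad b_d=48\ \ (d\ge3),
\end{equation}
as $\kappa\to\infty$, uniformly in $d\ge2$. The second term comes from the fluctuations of the steps. The first is an instability of the mean, caused by following the motion exactly, and it is absent from the one-step leapfrog scheme (Remark~\ref{rem:leapfrog}). Its constants come from the cubic Chebyshev polynomial.

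The closest earlier work known to us, apart from~\cite{LN}, is that of Razaviyayn, Hong, Reyhanian and Luo~\cite{RHRL} on Gauss--Seidel iterations with a random equation and a random variable. With a suitable joint law for the two choices, they prove convergence for full-rank systems and steps below $2/d$, which parallels the second term in~\eqref{eqn:Theta}. Their Example~2 shows that uniform choices can diverge for every step size, and it is a forerunner of our planar example. There the mean dynamics is unstable already at first order in the step. Here it is always stable at first order, and the term $b_d/\sqrt\kappa$ comes from the competition between the first and second orders. We know of no earlier result on this term. That random switching among stable systems can be unstable is well known, see e.g.~\cite{BLMZ}.

\medskip
In Sec.~\ref{sec:GHMC} we describe GHMC without commutativity, state the main theorem, and give criteria for convergence and for escape. Convergence below the threshold is proved in Sec.~\ref{sec:below}. The examples above the threshold are constructed in Sec.~\ref{sec:above}.

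\section{Hamiltonian Monte Carlo for Non-commuting Gaussians}
\label{sec:GHMC}

We first compute one step and then let the Hamiltonian be random. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, $\|\cdot\|_2$ the Hilbert--Schmidt norm, and
\[
\eta=t^2/2 .
\]

\subsection{The Gaussian motion, one step}

Let $F$ and $G$ be positive definite. The target is $\Normal(m,F^{-1})$ and the auxiliary is $\Normal(0,G^{-1})$. A step from $x$ solves $\dot Q=GP$, $\dot P=-F(Q-m)$ with $Q(0)=x$ and $P(0)$ drawn from the auxiliary, and it returns $Q(t)$.

Put $K=G^{1/2}F^{1/2}$ and $\Omega=(K^\top K)^{1/2}$. The singular values of $K$ are the \emph{frequencies} of the motion, and their squares are the eigenvalues of $GF$. For an odd function $\varphi$, the matrix $\varphi(K)$ is obtained by applying $\varphi$ to the singular values of $K$ and keeping the singular vectors.

\begin{prop}[One step]\label{prop:step}
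The step returns $m+C(x-m)+F^{-1/2}\sin(t\Omega)Z$, where $Z\sim\Normal(0,I)$ and
\begin{equation}\label{eqn:C}
C=\sum_{j\ge0}\frac{(-t^2GF)^j}{(2j)!}=I-G^{1/2}\varphi(K)F^{1/2},
\qquad \varphi(s)=\frac{1-\cos ts}{s}.
\end{equation}
The matrix $C$ has the eigenvalues of $\cos(t\Omega)$. It is self-adjoint for each of the inner products defined by $F$ and by $G^{-1}$.
\end{prop}

\begin{proof}
The vector $y=F^{1/2}(Q-m)$ satisfies $\ddot y=-\Omega^2y$ and $\dot y(0)\sim\Normal(0,\Omega^2)$. Hence $y(t)=\cos(t\Omega)y(0)+\sin(t\Omega)Z$ and $C=F^{-1/2}\cos(t\Omega)F^{1/2}$. Expand the cosine and use $(GF)^j=G^{1/2}K(K^\top K)^{j-1}F^{1/2}$. Finally, $F(GF)^j$ and $G^{-1}(GF)^j$ are symmetric.
\end{proof}

Suppose that $\|K\|\le1$, and put $R=I-C$. Taylor's formula for the cosine gives, for all vectors $x,x'$,
\begin{equation}\label{eqn:Taylor}
\begin{aligned}
|x'\cdot Rx|&\le \eta\,|G^{1/2}x'|\,|F^{1/2}x|,\\
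|x'\cdot(R-\eta GF)x|&\le \tfrac{\eta^2}{6}\,|G^{1/2}x'|\,|F^{1/2}x|,\\
\big|x'\cdot\big(R-\eta GF+\tfrac{\eta^2}{6}(GF)^2\big)x\big|&\le \tfrac{\eta^3}{90}\,|G^{1/2}x'|\,|F^{1/2}x|.
\end{aligned}
\end{equation}

\subsection{Random Hamiltonians and the critical time}

A \emph{model} is a law of $(m,F,G)$. The chain $X_k$ uses an independent copy $(m_k,F_k,G_k)$ and a fresh momentum at each step. A bar denotes expectation. We write $\cM(d,\kappa)$ for the class of models on $\Real^d$ that satisfy the following.

\begin{asm}\label{asm:model}
The matrix $G$ is independent of $(m,F)$, we have $\ex|m|<\infty$, and
\[
\lambda_{\max}(GF)\le1\quad\text{a.s.},\qquad \lambda_{\min}(\bar G\bar F)\ge1/\kappa .
\]
\end{asm}

The first inequality sets the unit of time. It says that $F\le G^{-1}$, so by independence $F$ and $G$ are bounded. The number $\kappa$ plays the role of a condition number. A change of variables $x\mapsto Ax$ replaces $G,F,C$ by $AGA^\top$, $A^{-\top}FA^{-1}$, $ACA^{-1}$, and it preserves the class.

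A model \emph{converges} at time $t$ if $X_k$ has a limit in distribution that does not depend on the starting point. It \emph{escapes} if $\liminf_k k^{-1}\log|X_k|>0$ almost surely for every starting point. Define
\[
t_*(d,\kappa)=\inf\{t>0:\ \text{some model in $\cM(d,\kappa)$ does not converge at time }t\}.
\]

\begin{thm}\label{thm:main}
Let $\Theta$ be as in~\eqref{eqn:Theta}. For each $\eps\in(0,1)$ there are $\kappa_0$ and $c>0$ such that the following hold for all $\kappa\ge\kappa_0$ and all $d\ge2$.
\begin{enumerate}
\item[(a)] If $0<t^2\le(1-\eps)\Theta(d,\kappa)$, then every model in $\cM(d,\kappa)$ converges.
\item[(b)] If $t^2=(1+\eps)\Theta(d,\kappa)$, then some model in $\cM(d,\kappa)$ escapes. It can be chosen with finitely many values, $m=0$, $G$ diagonal, $F\ge c\bar F$ and $G\ge c\bar G$.
\end{enumerate}
In particular, $t_*(d,\kappa)^2/\Theta(d,\kappa)\to1$ as $\kappa\to\infty$, uniformly in $d\ge2$.
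\end{thm}

In (b) every drawn Hamiltonian has $\lambda_{\min}(GF)\ge c^2/\kappa$, so its own condition number is also $O(\kappa)$. Part (a) is proved in Sec.~\ref{sec:below} and part (b) in Sec.~\ref{sec:above}.

\subsection{Criteria for convergence and for escape}

Call a model \emph{stable} at time $t$ if $\ex\|C_k\cdots C_1\|^2\to0$. This holds whenever $\ex[C^\top WC]<W$ for some positive definite $W$. The next lemma is the usual backward iteration argument~\cite{DF}.

\begin{lem}[Convergence]\label{lem:conv}
A stable model in $\cM(d,\kappa)$ converges.
\end{lem}

\begin{proof}
The sequence $\ex\|C_k\cdots C_1\|^2$ is submultiplicative, so it decays geometrically. Write $X_k=C_kX_{k-1}+\xi_k$. Then $\ex|\xi_k|<\infty$, because $C$ is bounded and the Gaussian term has conditional covariance at most $t^2G$. By reversing the order of the steps, $X_k$ has the law of $C_1\cdots C_kX_0+\sum_{j\le k}C_1\cdots C_{j-1}\xi_j$. This converges in $L^1$ to a limit that does not involve $X_0$.
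\end{proof}

\begin{prop}[Cases with a common norm]\label{prop:easy}
A model in $\cM(d,\kappa)$ converges for all $0<t<\pi$ if $G$ is deterministic, or $F$ is deterministic, or $FG=GF$ almost surely. In particular this holds when $d=1$.
\end{prop}

\begin{proof}
The eigenvalues of $C$ lie in $(-1,1)$. In the three cases $C$ is self-adjoint for the fixed inner product given by $W=G^{-1}$, $W=F$ and $W=I$, respectively. Hence $C^\top WC<W$ almost surely.
\end{proof}

\begin{lem}[Escape]\label{lem:escape}
Consider a model in $\cM(d,\kappa)$ with finitely many values and $m=0$, and let $0<t<\pi/2$. Suppose that $f$ is continuous on $\Real^d\setminus\{0\}$, that $f(x)-\log|x|^2$ is bounded, and that for some $g>0$
\[
\ex f(Cx)\ge f(x)+g\qquad\text{for all }x\ne0.
\]
Then the model escapes.
\end{lem}

\begin{proof}
Let $P_k=C_k\cdots C_2$ and fix $x\neq0$. The finitely many values of $C$ are invertible, so $f(P_kx)-gk$ is a submartingale with bounded increments. By the strong law for martingales, $\liminf k^{-1}\log\|P_k\|\ge g/2$ almost surely.

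Condition on all the Hamiltonians and on all momenta except the first. Then $X_k$ is $P_k\xi_1$ plus a constant. The vector $\xi_1$ is Gaussian with covariance at least $s_0^2I$, for a deterministic $s_0>0$. So the component of $X_k$ along a top left singular vector of $P_k$ is Gaussian with standard deviation at least $s_0\|P_k\|$. The event $|X_k|\le k^{-2}\|P_k\|$ therefore has probability at most $k^{-2}/s_0$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{GHMC below the Critical Time}
\label{sec:below}

In this section we prove Theorem~\ref{thm:main}(a). After a normalization, we treat the cases $d\ge\kappa$, $3\le d<\kappa$ and $d=2$ in turn.

\subsection{Normalization, and the case of large dimension}

Choose coordinates in which $\bar G=I$ and $\bar F=\Lambda=\diag(\lambda_1,\dots,\lambda_d)$, with $\lambda_1\ge\dots\ge\lambda_d$. Averaging $F\le G^{-1}$ over $F$, and $G\le F^{-1}$ over $G$, gives
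\begin{equation}\label{eqn:norm}
\|\Lambda^{1/2}G^{1/2}\|\le1,\qquad F\le I,\qquad \kappa^{-1}I\le\Lambda\le I.
\end{equation}
Put $V=F^{1/2}\Lambda^{-1/2}$ and $B=G^{1/2}\varphi(K)V$. Then $\ex[V^\top V]=I$, $\|\varphi(K)\|\le\eta$ and $C=I-B\Lambda^{1/2}$.

The Chebyshev bound
\begin{equation}\label{eqn:Cheb}
|s^3-\tfrac34s|\le\tfrac14\qquad(0\le s\le1)
\end{equation}
shows that on $[0,1]$
\[
\varphi(s)=as+r(s),\qquad |r(s)|\le\rho,\qquad\text{where}\quad a=\eta-\frac{\eta^2}{8},\quad \rho=\frac{\eta^2}{24}+\frac{\eta^3}{90}.
\]
We assume $\eta<1$, so that $0<a<1$. By independence and the Cauchy--Schwarz inequality,
\begin{equation}\label{eqn:meanC}
\bar C=I-a\Lambda-\Delta\Lambda^{1/2},\qquad \Delta=\ex[G^{1/2}r(K)V],\qquad\|\Delta\|\le\rho .
\end{equation}

\begin{prop}\label{prop:large}
If $\eta^2\kappa<2(a-\rho\sqrt\kappa)$, then every model in $\cM(d,\kappa)$ is stable.
\end{prop}

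\begin{proof}
Use~\eqref{eqn:norm}, \eqref{eqn:meanC} and $|\Lambda^{1/2}x|\le\sqrt\kappa\,|\Lambda x|$ to get
\begin{align*}
\ex|\Lambda^{1/2}Cx|^2-|\Lambda^{1/2}x|^2
&\le-2a|\Lambda x|^2+2\rho|\Lambda x|\,|\Lambda^{1/2}x|+\eta^2|\Lambda^{1/2}x|^2\\
&\le-\big(2a-2\rho\sqrt\kappa-\eta^2\kappa\big)|\Lambda x|^2.\qedhere
\end{align*}
\end{proof}

\begin{rem}[One leapfrog step]\label{rem:leapfrog}
If the motion is replaced by a single leapfrog step, which is the Langevin algorithm, then $C=I-\eta GF$. Since $\ex\|G\|\le\ex\tr G=d$, we get $\ex|Cx|^2\le|x|^2-(2\eta-\eta^2d)\,x^\top\Lambda x$. That scheme is therefore stable for $t^2<4/d$, whatever $\kappa$ is. This computation and Proposition~\ref{prop:large} parallel Theorems~1 and~2 of~\cite{RHRL}.
\end{rem}

\subsection{The general multivariate case}

For the exact motion, the computation in Remark~\ref{rem:leapfrog} gives stability roughly when the \emph{sum} of $\eta d/2$ and $\eta\sqrt\kappa/24$ is below $1$. The sharp condition is on their \emph{maximum}. Put $\sigma=1/(a(2-a))$.

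\begin{prop}\label{prop:middle}
For each $q\in(0,1)$ there is $\eta_0>0$, depending only on $q$, such that every model in $\cM(d,\kappa)$ is stable whenever
\[
\eta\le\eta_0,\qquad \rho\sqrt\kappa\le qa,\qquad \eta^2\sigma d\le q .
\]
\end{prop}

We treat the fluctuations as a feedback loop around the mean dynamics, as is customary in control theory, see e.g.~\cite{BF}. Large fluctuations can come only from the few large eigenvalues of $G$ and $VV^\top$, while an error $\Delta$ that affects many directions can come only from the other eigenvalues. The first lemma below shows that two such effects do not add up. The second is a standard norm bound.

\begin{lem}[Complementary feedback]\label{lem:feedback}
Let $0\le\alpha,\beta\le I$. Let $S$ and $\Delta_0$ be complex matrices with $\rho\|S\|<1$ and
\begin{equation}\label{eqn:compl}
|y^*\Delta_0u|\le\rho\,|(I-\alpha)^{1/2}y|\,|(I-\beta)^{1/2}u|\qquad\text{for all }y,u\in\mathbb C^d.
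\end{equation}
Then $\|\beta^{1/2}S(I+\Delta_0S)^{-1}\alpha^{1/2}\|_2\le\|S\|_2$.
\end{lem}

\begin{proof}
Given $w$, let $y=(I+\Delta_0S)^{-1}\alpha^{1/2}w$ and $u=Sy$. Then $y=\alpha^{1/2}w-\Delta_0u$, so
\[
|y|^2\le|\alpha^{1/2}y|\,|w|+\rho\,|(I-\alpha)^{1/2}y|\,|(I-\beta)^{1/2}u|
\le|y|\big(|w|^2+\rho^2|(I-\beta)^{1/2}u|^2\big)^{1/2}.
\]
Let $s_j$ be the $j$-th largest singular value of $S$. As $y$ is linear in $w$, we have $|u|\le s_j|y|$ for all $w$ in a subspace of codimension at most $j-1$. On that subspace $|u|^2\le s_j^2|w|^2+|(I-\beta)^{1/2}u|^2$, that is, $|\beta^{1/2}u|\le s_j|w|$. By the min-max principle, the $j$-th singular value of the map $w\mapsto\beta^{1/2}u$ is at most $s_j$.
\end{proof}

For a linear map acting on matrices, $\|\cdot\|$ denotes its norm with respect to $\|\cdot\|_2$.

\begin{lem}\label{lem:Schur}
Let $\Phi(Y)=\int AYA^\top d\nu(A)$ for a positive measure $\nu$ on real matrices. Then $\|\Phi\|^2\le\|\int AA^\top d\nu\|\,\|\int A^\top A\,d\nu\|$.
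\end{lem}

\begin{proof}
In the Hilbert--Schmidt inner product, $\langle Y',\Phi(Y)\rangle=\int\langle Y'A,AY\rangle\,d\nu$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:middle}]
Put $\gamma=(1-q)^{-2}$, and let $\oint$ denote the average over the unit circle.

\medskip\noindent{\bf The mean dynamics:}
For $|\zeta|\ge1$ let $S(\zeta)=\Lambda^{1/2}(\zeta I-I+a\Lambda)^{-1}$. Since $|\zeta-1+a\lambda_i|\ge a\lambda_i$, we have $\rho\|S\|\le\rho\sqrt\kappa/a\le q$. Moreover,
\begin{equation}\label{eqn:S}
\oint SS^*=\oint S^*S=\diag\Big(\frac1{a(2-a\lambda_i)}\Big)\le\sigma I .
\end{equation}
The matrix $\zeta I-\bar C=(I+\Delta S)(\zeta I-I+a\Lambda)$ is invertible for $|\zeta|\ge1$, so $\bar C$ has spectral radius below $1$. Define
\[
T(\zeta)=\Lambda^{1/2}(\zeta I-\bar C)^{-1}=S(I+\Delta S)^{-1}=(I+S\Delta)^{-1}S
\]
and, using Parseval's identity,
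\[
\cT(Y)=\sum_{k\ge0}\Lambda^{1/2}\bar C^kY(\bar C^k)^\top\Lambda^{1/2}=\oint TYT^* .
\]
We have $TT^*\le\gamma SS^*$ and $T^*T\le\gamma S^*S$. By~\eqref{eqn:S} and Lemma~\ref{lem:Schur},
\begin{equation}\label{eqn:T}
\cT(I)\le\gamma\sigma I,\qquad\|\cT\|\le\gamma\sigma .
\end{equation}

\medskip\noindent{\bf The loop:}
Let $\Xi_k=\ex[(C_k\cdots C_1)(C_k\cdots C_1)^\top]$, with $\Xi_0=I$, and let $\cB(Y)=\ex[BYB^\top]$. Bounding the covariance of $B$ by its second moment gives
\[
\Xi_{k+1}\le\bar C\,\Xi_k\bar C^\top+\cB(\Lambda^{1/2}\Xi_k\Lambda^{1/2}).
\]
Iterating and summing, we find that $Y_n=\sum_{k\le n}\Lambda^{1/2}\Xi_k\Lambda^{1/2}$ satisfies
\begin{equation}\label{eqn:loop}
Y_n\le\cT(I)+\cT\cB(Y_n).
\end{equation}
It suffices to show that the sequence $Y_n$ is bounded.

\medskip\noindent{\bf Splitting the fluctuations:}
Let $\delta\in(0,1)$, to be chosen later. Let $\Pi$ and $\Pi'$ be the spectral projections of $G$ and of $VV^\top$ for the interval $(\delta d,\infty)$. Both matrices have expected trace $d$, so both projections have expected rank at most $1/\delta$. Put
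\[
\alpha=\ex[G^{1/2}\Pi G^{1/2}],\qquad\beta=\ex[V^\top\Pi'V],
\]
so that $0\le\alpha,\beta\le I$. Write $B=B_0+B_1+B_2$, where
\[
B_0=G^{1/2}\Pi\varphi(K)\Pi'V,\quad
B_1=G^{1/2}(I-\Pi)\varphi(K)V,\quad
B_2=G^{1/2}\Pi\varphi(K)(I-\Pi')V,
\]
and let $\cB_i(Y)=\ex[B_iYB_i^\top]$.

We have $\ex[B_1^\top B_1]\le\eta^2\delta d\,I$. By independence, $\ex[B_1B_1^\top]\le\eta^2\,\ex\|V\|^2\,\bar G\le\eta^2d\,I$. The same two bounds hold for $B_2$ in the opposite order. Lemma~\ref{lem:Schur} gives $\|\cB_1\|,\|\cB_2\|\le\eta^2d\sqrt\delta$. For $Y\ge0$ we have $\Pi'VYV^\top\Pi'\le\tr(V^\top\Pi'VY)\,I$, so independence gives $\cB_0(Y)\le\eta^2\tr(\beta Y)\alpha$. Hence, by Young's inequality, $\cT\cB(Y)\le\cA(Y)+\cE(Y)$ for all $Y\ge0$, where
\[
\cA(Y)=\eta^2\tr(\beta Y)\,\cT(\alpha),\qquad
\cE=\delta^{1/4}\cA+2(1+\delta^{-1/4})\,\cT(\cB_1+\cB_2).
\]
Both maps preserve positive semidefiniteness. From~\eqref{eqn:T}, $\|\alpha\|_2\|\beta\|_2\le d$ and $\eta^2\sigma d\le1$ we obtain
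\begin{equation}\label{eqn:AE}
\|\cA\|\le\gamma,\qquad\|\cE\|\le9\gamma\delta^{1/4}.
\end{equation}
Also $\cA^2=\chi\cA$, where
\[
\chi=\eta^2\tr(\beta\,\cT(\alpha))=\eta^2\oint\|\beta^{1/2}T\alpha^{1/2}\|_2^2 .
\]

\medskip\noindent{\bf Splitting the mean:}
Write $\Delta=\Delta_0+\Delta_1$, with $\Delta_0=\ex[G^{1/2}(I-\Pi)r(K)(I-\Pi')V]$. By the Cauchy--Schwarz inequality, $\Delta_0$ satisfies~\eqref{eqn:compl}. The remainder is $\Delta_1=\ex[G^{1/2}MV]$, where
\[
M=\Pi r(K)+(I-\Pi)r(K)\Pi',\qquad\|M\|_2^2\le\rho^2(\rank\Pi+\rank\Pi').
\]
By independence, the random matrices $(G^{1/2}e_i)(Ve_j)^\top$ are orthonormal for the inner product $\ex\langle\cdot,\cdot\rangle$. The entries of $\Delta_1$ are the coefficients of $M$ in this system. Bessel's inequality therefore gives $\|\Delta_1\|_2^2\le2\rho^2/\delta$.

Let $T_0=S(I+\Delta_0S)^{-1}$. Then $\|T_0\|^2\le\gamma/\rho^2$ and $T_0-T=T_0\Delta_1T$. By~\eqref{eqn:T},
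\[
\oint\|T-T_0\|_2^2\le\frac{\gamma}{\rho^2}\tr\big(\Delta_1\cT(I)\Delta_1^\top\big)\le\frac{2\gamma^2\sigma}{\delta}.
\]
Lemma~\ref{lem:feedback} and~\eqref{eqn:S} give $\oint\|\beta^{1/2}T_0\alpha^{1/2}\|_2^2\le\sigma d$. Consequently
\begin{equation}\label{eqn:chi}
\sqrt\chi\le\sqrt q+\gamma\sqrt{2\eta^2\sigma/\delta},\qquad\text{where }\eta^2\sigma=O(\eta).
\end{equation}

\medskip\noindent{\bf The choice of constants:}
Let $q'=(1+q)/2$. Choose an integer $j$ with $\gamma (q')^{j-1}\le1/4$. Next choose $\delta$ with $(\gamma+9\gamma\delta^{1/4})^j-\gamma^j\le1/4$. Finally choose $\eta_0$ so that~\eqref{eqn:chi} gives $\chi\le q'$. These choices depend only on $q$. Since $\cA^j=\chi^{j-1}\cA$, the bounds~\eqref{eqn:AE} yield $\|(\cA+\cE)^j\|\le1/2$. Iterating~\eqref{eqn:loop}, we conclude that every $Y_n$ is bounded by the convergent series $\sum_{i\ge0}(\cA+\cE)^i\cT(I)$.
\end{proof}

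\subsection{The bivariate case}

In the plane the bound~\eqref{eqn:Cheb} can be used twice, once for each energy.

\begin{prop}\label{prop:two}
For each $\eps\in(0,1/2)$ there is $\eta_0>0$ such that every model in $\cM(2,\kappa)$ is stable whenever $\eta\le\eta_0$ and $\eta\sqrt\kappa\le96(1-\eps)$.
\end{prop}

\begin{proof}
All error terms below are uniform over the models as $\eta\to0$. We have $\eta\le96(1-\eps)\sqrt{\lambda_2}$ and
\[
\bar B=\eta\Lambda^{1/2}-\tfrac{\eta^2}6N+O(\eta^3),\qquad N=\ex[G^{1/2}KK^\top KV].
\]
The Cauchy--Schwarz inequality and independence give $\|N\|\le1$ and $\|N\|^2\le\ex\|K\|_2^2=\lambda_1+\lambda_2$. For $W>0$ we have $\ex\|W^{1/2}G^{1/2}\|^2\le\tr W$, so
\begin{equation}\label{eqn:W}
\ex|W^{1/2}Cx|^2-|W^{1/2}x|^2\le-2x^\top W\bar B\Lambda^{1/2}x+\eta^2\tr(W)\,x^\top\Lambda x .
\end{equation}
If $\eta\le\sqrt{\lambda_2}$ or $\lambda_1\le1/512$, then $\eta\|N\|/6\le(1-\eps)\sqrt{\lambda_2}$. In that case $x^\top\bar B\Lambda^{1/2}x\ge\eta(\eps-O(\eta))\,x^\top\Lambda x$, and $W=I$ proves stability. So assume from now on that $\lambda_1>1/512$ and $\eta/96\le\sqrt{\lambda_2}<\eta$.

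\medskip\noindent{\bf The entry $N_{22}$:}
Put $f_i=G^{1/2}e_i$ and $g_i=Ve_i$. Each of these two pairs is orthonormal in $L^2$, and $K=\sum_i\sqrt{\lambda_i}\,f_ig_i^\top$. By~\eqref{eqn:norm}, $|f_1|^2,|g_1|^2\le1/\lambda_1<512$. Consider the independent events
\[
E=\{|f_2|\le\eta^{-1/4}\},\qquad E'=\{|g_2|\le\eta^{-1/4}\}.
\]
Their complements have probability at most $\sqrt\eta$. Both $\ex[|f_2|;E^c]$ and $\ex[|g_2|;E'^c]$ are at most $\eta^{1/4}$. On $E\cap E'$ we have $\|K-\sqrt{\lambda_1}f_1g_1^\top\|\le\sqrt\eta$, and so $\sqrt{\lambda_1}|f_1||g_1|\le1+\sqrt\eta$.

Let $s\le1$ be the essential supremum of $\sqrt{\lambda_1}|g_1|$ on $E'$. It is bounded away from $0$, since $\ex[|g_1|^2;E']\ge1-512\sqrt\eta$. Put $f=sf_1/(1+\sqrt\eta)$ and $g=\sqrt{\lambda_1}\,g_1/s$. These vectors are bounded by an absolute constant. We have $|g|\le1$ on $E'$ and, by independence, $|f|\le1$ on $E$. Since $K=fg^\top+O(\sqrt\eta)$ on $E\cap E'$,
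\[
N_{22}=\ex[f_2^\top KK^\top Kg_2]=\ex\big[|f|^2f\cdot f_2;E\big]\;\ex\big[|g|^2g\cdot g_2;E'\big]+o(1).
\]
Orthogonality gives $\ex[f\cdot f_2;E]=-\ex[f\cdot f_2;E^c]=o(1)$. So the first factor equals $\ex[(|f|^2-\frac34)f\cdot f_2;E]+o(1)$, and by~\eqref{eqn:Cheb} its modulus is at most $\frac14+o(1)$. The same holds for the second factor. Thus $|N_{22}|\le\frac1{16}+o(1)$.

\medskip\noindent{\bf The norm:}
Take $W=\diag(w,1)$ with $w=\eta^{-1/2}$, and let $D=\eta(w\lambda_1x_1^2+\lambda_2x_2^2)$. As $w\sqrt{\lambda_2}\le1$,
\[
x^\top W\bar B\Lambda^{1/2}x\ge D-(1+o(1))\frac{\eta^2}{96}\sqrt{\lambda_2}\,x_2^2-O(\eta^2)\big(wx_1^2+|x_1x_2|\big).
\]
The middle term is at most $(1-\eps+o(1))D$ in modulus. The last term is $o(D)$, because $\eta wx_1^2=O(D)$ and $\eta^{7/4}|x_1x_2|=O(D)$. Also $\eta^2\tr(W)\,x^\top\Lambda x\le\eta(w+1)D=o(D)$. So the right side of~\eqref{eqn:W} is at most $-(2\eps-o(1))D$.
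\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $\eps<1/2$. Note that $\eta\le96/\sqrt\kappa$ is small when $\kappa_0$ is large. If $d\ge\kappa$, then $\eta\kappa\le2(1-\eps)$ and $a-\rho\sqrt\kappa=\eta(1-o(1))$, so Proposition~\ref{prop:large} applies. If $3\le d<\kappa$, then both $\eta\sqrt\kappa/24$ and $\eta d/2$ are at most $1-\eps$. Since $\rho/a\sim\eta/24$ and $\eta^2\sigma\sim\eta/2$, Proposition~\ref{prop:middle} applies with $q=1-\eps/2$. If $d=2$, Proposition~\ref{prop:two} applies. In each case Lemma~\ref{lem:conv} gives convergence.
\end{proof}

\section{GHMC above the Critical Time}
\label{sec:above}

In this section we construct one example for each term of $\Theta$. We fix $\eps\in(0,1)$, choose $c>0$ small in terms of $\eps$, and then let $\eta\to0$. Constants in $O(\cdot)$ are absolute, and all error terms are uniform in the position $x$.

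\subsection{Escape through the mean, in dimensions two and three}

Let $n\in\{1,2\}$. For $n=2$, let $v\in\Real^2$ be uniform on the three cube roots of unity. For $n=1$, let $v$ be the first coordinate of that vector, so that $v=1$ with probability $1/3$ and $v=-1/2$ otherwise. Let $v'$ be an independent copy. Then
\[
|v|\le1,\qquad\ex v=0,\qquad\ex[vv^\top]=\tfrac12I_n,\qquad
\tau:=\ex(v\cdot v')^3=\begin{cases}1/16,&n=1,\\1/4,&n=2.\end{cases}
\]
Put $h=\kappa^{-1/2}\le1/3$ and $u=(\sqrt{1-h}\,v,\sqrt h)\in\Real^{n+1}$, and define $u'$ from $v'$ in the same way. Let $H=\ex[uu^\top]=\diag(\frac{1-h}2I_n,h)$. The model is
\begin{equation}\label{eqn:ex1}
m=0,\qquad F=(1-c)uu^\top+cH,\qquad G=(1-c)u'u'^\top+cH .
\end{equation}
Here $0<F,G\le I$ and $\bar G\bar F=H^2$, so the model lies in $\cM(n+1,\kappa)$.

\begin{prop}\label{prop:mean}
If $c$ is small and $\kappa$ is large, both in terms of $\eps$, then the model~\eqref{eqn:ex1} escapes at $t^2=(1+\eps)b_{n+1}/\sqrt\kappa$.
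\end{prop}

\begin{proof}
The choice of $t$ means that $\eta\tau/6=(1+\eps)h$. In particular $\eta/192\le h\le\eta/24$.

\medskip\noindent{\bf Moments of one step:}
Write $x=(y,z)\in\Real^n\times\Real$ and $Cx-x=(\delta y,\delta z)$. Let $e$ be the last basis vector and let $\ell=|y|+\sqrt h\,|z|$. Then $|F^{1/2}e|=|G^{1/2}e|=\sqrt h$ and $|F^{1/2}x|\le\ell$. The first two lines of~\eqref{eqn:Taylor} give
\begin{align}
|\delta y|&\le\eta\ell,&(\delta z)^2&\le\eta^2h\ell^2\le\eta^3|y|^2+\eta^4z^2,\label{eqn:size}\\
\ex\,\delta y&=-\tfrac\eta4y+O(\eta^2\ell),&\ex\,\delta z&=gz+O(\eta^{5/2}|y|),\label{eqn:drift}
\end{align}
where $g=-e\cdot\bar Re$. Expanding the product gives $e\cdot(GF)^2e=h\big((u\cdot u')^3+O(c)\big)$, and $u\cdot u'=v\cdot v'+O(h)$. By the third line of~\eqref{eqn:Taylor},
\begin{equation}\label{eqn:g}
g=-\eta h^2+\frac{\eta^2h}6\big(\tau+O(c+\eta)\big)=\eta h^2\big(\eps+O(c+\eta)\big).
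\end{equation}
For small $c$ and $\eta$ we thus have $\eps\eta h^2/2\le g\le\eta^3$.

The second line of~\eqref{eqn:Taylor} also gives
\[
\delta z=-\eta\sqrt h\,\Big((v\cdot v')(v\cdot y)+O\big((c+\eta)|y|+\sqrt h\,|z|\big)\Big).
\]
Now $\ex[(v\cdot v')^2(v\cdot y)^2]=\frac12\ex[|v|^2(v\cdot y)^2]\ge|y|^2/16$. So for small $c$ and $\eta$, and an absolute constant $c_0\in(0,1/4]$,
\begin{equation}\label{eqn:noise}
\ex(\delta z)^2\ge32c_0\eta^3|y|^2-O(\eta^4z^2).
\end{equation}

\medskip\noindent{\bf Two quadratic forms:}
By~\eqref{eqn:g} the mean of $z$ grows. For almost sure growth we must also show that the direction of $x$ does not linger near the contracting plane $z=0$. We do this by comparing two norms. For $x\neq0$ and $i=1,2$ put
\[
w_1=32\eta^2,\qquad w_2=\sqrt\eta,\qquad Q_i=z^2+w_i|y|^2,\qquad p_i=w_i|y|^2/Q_i .
\]
Then $0\le p_1\le p_2\le1$. Errors will be measured against $D=\eta p_2+\eta^3$. Let $U_i=Q_i(Cx)/Q_i(x)-1$, so that
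\begin{equation}\label{eqn:U}
Q_iU_i=2z\,\delta z+(\delta z)^2+w_i\big(2y\cdot\delta y+|\delta y|^2\big).
\end{equation}
By~\eqref{eqn:size} and~\eqref{eqn:drift},
\[
\ex U_i=2g(1-p_i)-\frac\eta2p_i+\frac{\ex(\delta z)^2}{Q_i}
+O\Big(\eta^{5/2}\frac{|y||z|}{Q_i}+\eta^2p_i+w_i\eta^3\Big).
\]
The mixed error term is $o(D)$. Indeed, if $p_2\le1/2$, then $Q_i\ge z^2\ge Q_2/2$, and the term is $O(\eta^{9/4}\sqrt{p_2})=O(\eta^{1/4}D)$. If $p_2>1/2$, it is at most $\eta^{5/2}w_i^{-1/2}=O(\eta^{3/2})$, while $D\ge\eta/2$. The other error terms and $gp_i$ are $o(D)$ as well.

By~\eqref{eqn:size}, $(\delta z)^2/Q_2\le\eta^{5/2}p_2+\eta^4=o(D)$. Using~\eqref{eqn:noise} for $i=1$, we get
\begin{equation}\label{eqn:EU}
\ex U_2=2g-\frac\eta2p_2+o(D),\qquad
\ex U_1\ge2g-\frac\eta2p_1+c_0\eta p_1-o(D).
\end{equation}

Next, \eqref{eqn:size} gives $(\delta z)^2/Q_1\le\eta p_1/32+\eta^4$, and so $(2z\,\delta z/Q_1)^2\le\eta p_1(1-p_1)/8+4\eta^4$. The remaining terms of~\eqref{eqn:U} contribute $O(\eta p_1+\eta^{5/2})$ to $U_1$, and the square of this quantity is $o(D)$. Hence, for every value of $C$,
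\begin{equation}\label{eqn:U2}
U_1^2\le\frac\eta4p_1(1-p_1)+o(D).
\end{equation}
In particular $|U_1|\le1/2$.

\medskip\noindent{\bf The drift inequality:}
Define $\theta\ge7$ by $1+\theta=2/c_0$, and let
\[
f=(1+\theta)\log Q_1-\theta\log Q_2 .
\]
The function $f(x)-\log|x|^2$ is continuous and homogeneous of degree zero, so it is bounded. We use $\log(1+U_1)\ge U_1-U_1^2$ and $\log(1+U_2)\le U_2$. Then~\eqref{eqn:EU} and~\eqref{eqn:U2} give
\[
\ex f(Cx)-f(x)\ge2g+\eta J-o(D),\qquad
J=\frac\theta2p_2-(1+\theta)\Big(\frac{p_1}2+\frac{p_1(1-p_1)}4-c_0p_1\Big).
\]
We claim that $J\ge p_2$. If $1-p_2\ge\sqrt\eta$, then
\[
p_1\le\frac{w_1}{w_2}\cdot\frac{p_2}{1-p_2}\le32\eta p_2,
\]
and so $J\ge(\theta/2-O(\eta))p_2\ge p_2$. If $1-p_2<\sqrt\eta$, then
\[
J\ge-\frac12+(1+\theta)\Big(\frac{1-p_1}4+c_0p_1\Big)-O(\sqrt\eta)\ge\frac32-O(\sqrt\eta)\ge p_2 .
\]
Therefore $\ex f(Cx)-f(x)\ge2g+\eta p_2-o(\eta p_2+\eta^3)\ge g$ for small $\eta$, and Lemma~\ref{lem:escape} applies.
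\end{proof}

\begin{cor}[No safe integration time]\label{cor:plane}
For every $t>0$ there is an escaping model in the plane with two centered targets and two auxiliaries, drawn independently, and with all frequencies at most $1$. If either the target or the auxiliary is frozen at one of its two values, the chain converges.
\end{cor}

\begin{proof}
Take $n=1$ and $\kappa$ so large that~\eqref{eqn:ex1} escapes at a time $t_0<\min(t,1)$. The frozen models converge at time $t_0$ by Proposition~\ref{prop:easy}. Replacing $(t_0,G)$ by $(t,(t_0/t)^2G)$ changes none of these chains and lowers the frequencies.
\end{proof}

\subsection{Escape through the fluctuations, in high dimension}

Now let $n$ be large. Let $j$ be uniform on $\{1,\dots,n\}$ and let $u$ be uniform on $\{-1,1\}^n$, independently. The model is
\begin{equation}\label{eqn:ex2}
m=0,\qquad F=(1-c)uu^\top+cI,\qquad G=(1-c)e_je_j^\top+\frac cnI .
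\end{equation}
The function $\lambda_{\max}(GF)$ is convex in each positive semidefinite argument. It is at most $1$ for the four pairs with $G\in\{e_je_j^\top,I/n\}$ and $F\in\{uu^\top,I\}$. Since $\bar G\bar F=I/n$, the model lies in $\cM(n,n)$.

\begin{prop}\label{prop:noise}
Suppose that $(1-c)^4>1/(1+\eps)$, and let $n\to\infty$ with $t^2n\to4(1+\eps)$. Then the model~\eqref{eqn:ex2} escapes for all large $n$.
\end{prop}

\begin{proof}
Let $|x|=1$ and $U=|Cx|^2-1=-2x\cdot Rx+|Rx|^2$. We have $G\le I$ and $F\le nI$. So~\eqref{eqn:Taylor} gives $|Rx|\le\eta|F^{1/2}x|\le\eta\sqrt n=o(1)$, and, with independence,
\[
\ex(x\cdot Rx)^2\le\frac{\eta^2}n,\qquad\ex|Rx|^4\le\eta^4n,\qquad
\ex[x\cdot Rx]=\frac\eta n+O\Big(\frac{\eta^2}{\sqrt n}\Big).
\]
In particular $|U|\le1/2$ and $\ex U^2=o(\eta^2)$.

We also have $G^2\ge(1-c)^2e_je_j^\top$ and $F^2\ge(1-c)^2n\,uu^\top$. Hence $\ex|GFx|^2\ge(1-c)^4$. By the second line of~\eqref{eqn:Taylor}, $(\ex|Rx|^2)^{1/2}\ge\eta(1-c)^2-\eta^2/6$. Since $\eta n\to2(1+\eps)$,
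\[
\ex\log|Cx|^2\ge\ex U-\ex U^2\ge\eta^2\Big((1-c)^4-\frac1{1+\eps}-o(1)\Big).
\]
Apply Lemma~\ref{lem:escape} with $f(x)=\log|x|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\Theta=b_d/\sqrt\kappa$, use Proposition~\ref{prop:mean} with $n+1=\min(d,3)$. The $n+1$ values of $u$ form a basis, and $H$ is a convex combination of the corresponding matrices $uu^\top$. The change of variables that sends this basis to the standard one makes every $G$ diagonal.

Otherwise $\Theta=4/\min(d,\kappa)$ and $\min(d,\kappa)>\sqrt\kappa/48$. Take $n=\min(d,\lfloor\kappa\rfloor)$. As $\kappa\to\infty$ we have $n\to\infty$ and $t^2n\to4(1+\eps)$, uniformly over such $d$. So Proposition~\ref{prop:noise} applies.

In both cases $F\ge c\bar F$ and $G\ge c\bar G$. Extend the model to $\Real^d$ by setting $F=G=I$ and $m=0$ on the remaining coordinates. The extended model lies in $\cM(d,\kappa)$, and it escapes because its first block does.
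\end{proof}

\begin{thebibliography}{9}

\bibitem{CFG} T. Chen, E. B. Fox, C. Guestrin, Stochastic gradient Hamiltonian Monte Carlo, \emph{Proceedings of the 31st International Conference on Machine Learning} (2014).

\bibitem{Bet} M. Betancourt, The fundamental incompatibility of Hamiltonian Monte Carlo and data subsampling, arXiv:1502.01510 (2015).

\bibitem{LZ} Z. Liu, Z. Zhang, Quantum-inspired Hamiltonian Monte Carlo for Bayesian sampling, arXiv:1912.01937 (2019).

\bibitem{LN} Y. Lu, T. J. Nowicki, On Hamiltonian Monte Carlo for Gaussian random variables with random Hamiltonians, arXiv:2602.24256 (2026).

\bibitem{RHRL} M. Razaviyayn, M. Hong, N. Reyhanian, Z.-Q. Luo, A linearly convergent doubly stochastic Gauss--Seidel algorithm for solving linear equations and a certain class of over-parameterized optimization problems, arXiv:1810.05251 (2018).

\bibitem{BLMZ} M. Bena\"im, S. Le Borgne, F. Malrieu, P.-A. Zitt, On the stability of planar randomly switched systems, \emph{Annals of Applied Probability} 24 (2014), 292--311.

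\bibitem{DF} P. Diaconis, D. Freedman, Iterated random functions, \emph{SIAM Review} 41 (1999), 45--76.

\bibitem{BF} B. Bamieh, M. Filo, An input--output approach to structured stochastic uncertainty, \emph{IEEE Transactions on Automatic Control} 65 (2020).

\end{thebibliography}

\end{document}
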